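# To Wait and Wait Not: Whether the Optimal Giving Up Time Settles Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Farewell to Arms game of Sharoff, Mehta and Ganti, an agent with a finite time budget repeatedly starts a task and chooses how long to wait before giving up on it. Up to a bounded term, the best constant waiting time is the one that maximizes the ratio of expected reward to expected time. We ask whether the exactly optimal waiting time becomes constant once the remaining budget is large. It always does for deterministic delays. For random delays, we prove that the question is equivalent to the halting problem. This holds with one macro-arm, every reward equal to 1, and a known rational delay distribution on a fixed finite set. The proof turns any machine into a delay distribution whose optimal policy runs the machine, using only the decisions "give up after three rounds" and "never give up".

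## 1 Introduction

Knowing how long tasks tend to take would seem to settle how long to wait for them. An agent close to its deadline may adjust its patience to the time left, but far from the deadline one expects a single waiting time to be right.

Take an employer who posts identical tasks to a crowdsourcing platform, one at a time, and wants as many as possible finished in $T$ rounds. Completion times are independent and their distribution is known. Dynamic programming gives the best waiting time for each remaining budget. Is there a budget beyond which the answer stops changing? If so, we say that the instance *settles*.

Sharoff et al. (2020) introduced the Farewell to Arms (F2A) framework for such problems and measured regret against the best constant policy. The settling question asks whether that benchmark eventually makes the same decisions as the optimal policy. We show that no algorithm can tell, even for the employer above.

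The paper establishes the following.

- The ratio determines the optimal reward to within 1. It also determines the eventual decision when its maximizer is unique and aperiodic. Settling always has a finite certificate (Section 4).
- Every machine can be compiled into a delay distribution that settles if and only if the machine halts. If it runs forever, its output appears as the optimal decisions along an arithmetic progression of budgets (Section 5).
- Settling is equivalent to the halting problem. It is also undecidable whether some optimal policy is eventually periodic, and the budget at which an instance settles has no computable bound (Section 6).

## 2 The Farewell to Arms framework with known distributions

### 2.1 The game

There are $K$ macro-arms. Macro-arm $k$ has a joint distribution for a reward $V_k\in[0,1]$ and a delay $\tau_k\in[D]=\{1,\dots,D\}$. In each epoch the agent picks a pair $a=(k,j)\in[K]\times[D]$, and a fresh sample is drawn. The agent receives $r_a=V_k\mathbf 1[\tau_k\le j]$ and consumes $c_a=\min\{\tau_k,j\}$ rounds. An epoch that overruns the budget earns nothing. Write
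$$g_a=\frac{\mathsf E r_a}{\mathsf E c_a},\qquad g=\max_a g_a .$$

The optimal expected reward with budget $t$ satisfies $W(0)=0$ and
$$W(t)=\max_a W_a(t),\qquad W_a(t)=\mathsf E\big[(r_a+W(t-c_a))\,\mathbf 1[c_a\le t]\big]. \tag{1}$$
The *slack* of $a$ is $\sigma_a(t)=W(t)-W_a(t)\ge 0$, and $a$ is *optimal at $t$* if its slack is zero. For a given macro-arm, all waiting times $j\ge t$ have the same value.

### 2.2 The settling problem

An instance **settles** if some pair is optimal at every sufficiently large budget. The *settling problem* is to decide this, given the rational numbers $\Pr(\tau_k=i)$ and $\mathsf E[V_k\mathbf 1[\tau_k=i]]$.

A **unit instance** has $K=1$ and $V\equiv1$. It is just a distribution on $[D]$, and its pairs are just waiting times. Our hardness results all use unit instances.

## 3 Related work

Luby et al. (1993) showed that a constant cutoff minimizes the expected time to one success. For a time budget, Cayci et al. (2019, 2020) and Sharoff et al. (2020) give algorithms that learn the best constant policy. Cayci et al. (2020) also prove that this policy is within an additive constant of optimal. These results concern value, and leave the eventual form of the exact optimum open.

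With deterministic delays, F2A is the unbounded knapsack problem, where a best-ratio item is optimal at all large capacities (Gilmore and Gomory, 1966). Related stochastic models include the renewal decision problem (Derman et al., 1978) and solvency games (Berger et al., 2008). For Markov decision processes (MDPs), turnpike theorems give sufficient conditions for long-horizon decisions to stabilize (Shapiro, 1968; Piunovskiy, 2021). Examples in which they do not stabilize are classical (Bather, 1973).

The closest hardness results concern general MDPs. Balaji et al. (2019) prove that deciding whether a first action is optimal is EXPTIME-complete, given an MDP and a horizon in binary. Piribauer and Baier (2024) reduce the Positivity problem for linear recurrences to several problems on weighted MDPs. Both use a designed state space. A unit instance offers no such freedom, since its only parameter is the delay distribution.

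We borrow the stack encoding of Siegelmann and Sontag (1995). Like Piribauer and Baier, we represent a geometrically rescaled signed recurrence by differences of values. Our intermediate recurrence is a rectified version of a neuron with memory (see Cosnard et al., 1992), laid out by the standard device of a Sidon set. The contribution here is to realize such a computation, including its start and its termination, inside the giving up problem.

## 4 What the ratio determines

We begin with what standard renewal arguments give.

**Proposition 1.** *Let $a$ be a pair with $g_a=g$.*

1. *The constant policy $a$ earns at least $gT-1$ in expectation, and $W(T)\le gT$.*
2. *If the support of $c_a$ has greatest common divisor 1, then $\sigma_{a'}(t)\to(g-g_{a'})\,\mathsf Ec_{a'}$ for every pair $a'$. If in addition $a$ is the only maximizer of the ratio, the instance settles.*

When ratios tie, the proposition does not choose among the tied pairs. Settling can still be recognized once it has happened.

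**Lemma 2.** *If a pair is optimal at $D$ consecutive budgets, all at least $D$, then it is optimal at every larger budget.*

Both statements are proved in Appendix A.

## 5 A delay distribution that computes

Let $S(i)=\Pr(\tau>i)$ in a unit instance. The slack of waiting time $j$ is obtained by applying the filter $\sum_{i<j}S(i)z^i$ to the increments of $W$. Suppose that waiting times 3 and $D$ tie for the best ratio, and that the first filter divides the second. Then $\sigma_D$ is a finite linear filter of $\sigma_3$. The equation $\min\{\sigma_3,\sigma_D\}=0$ becomes, after rescaling,
$$x_t=y_t^+,\qquad y_t=\sum_{i=3}^{P-1}w_ix_{t-i}, \tag{2}$$
where $y^+=\max\{y,0\}$ and $P=D-2$. The weights come from the quotient of the two filters, so they can have either sign.

We cannot choose the initial values in (2), because the deadline dictates them. We also need sign conditions on the weights for $S$ to be a survival function. The next lemma allows for both constraints.

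A *machine* has finitely many states, among them distinct start and halting states, and finitely many binary stacks, initially empty. In each step it reads its state and the top of each stack (0, 1 or empty). It then changes state and, on each stack, may pop the top symbol and push a specified word. Each state carries an output bit, and $o_n$ denotes the output after $n$ steps.

**Lemma 3.** *From a machine one can compute integers $P$ and $t_0\ge P$, with $P$ depending only on the numbers of states and stacks, and rationals $B,M\ge1$, $\eta\in(0,1)$ and $w_5,\dots,w_{P-1}$, such that*
$$|w_i|\le M,\qquad w_5=w_{P-1}=-M,\qquad w_i+w_{i+1}<0\quad(5\le i\le P-2) \tag{3}$$
*and the following holds. Let $w_3\le0$ and $|w_4|\le1$. Let $(x_t)_{t\in\mathbb Z}$ satisfy (2) for $t\ge5$, with*
$$x_0=1,\qquad |x_t|\le\eta\quad(t<0),\qquad 0\le x_t\le\eta\quad(1\le t\le4). \tag{4}$$
*Then $|x_t|\le B$ for all $t$, and:*

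1. *If the machine halts, $x_t=0$ for all large $t$.*
2. *Otherwise $y_t$ is positive infinitely often and negative infinitely often. For each $n\ge0$, $y_{t_0+nP}$ is positive if $o_n=1$ and negative if $o_n=0$.*

The proof is in Appendix B. Appendix C constructs the delay distribution and proves the following theorem.

**Theorem 4.** *From a machine one can compute a unit instance with positive rational probabilities on $[D]$, where $D=P+2$, with these properties.*

1. *At budgets of at least $D$, only the waiting times 3 and $D$ can be optimal.*
2. *The instance settles if and only if the machine halts.*
3. *If the machine does not halt, the unique optimal waiting time at budget $t_0+2+nP$ is $D$ when $o_n=1$ and 3 when $o_n=0$.*

## 6 Undecidability of settling

### 6.1 Main result

**Theorem 5.** *The settling problem is many-one equivalent to the halting problem. This remains true for unit instances with one fixed value of $D$. For that value:*

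1. *No algorithm distinguishes instances that settle from instances in which no optimal policy is eventually periodic in the remaining budget.*
2. *No computable function of the instance bounds the budget at which it settles, among instances that do.*

Theorem 4 also shows that the optimal rule for a single distribution can be hard to evaluate.

**Corollary 6.** *There is a fixed unit instance for which it is EXPTIME-complete to decide, given $T$ in binary, whether waiting time $D$ is optimal at $T$.*

Both proofs are in Appendix D.

### 6.2 Comparison and scope

With deterministic delays, the settling budget is bounded in terms of $D$ alone. With random delays, it has no computable bound even in terms of the whole distribution. Compared with Balaji et al. (2019), Corollary 6 needs only one fixed process, whose state is the time waited and whose actions are to wait or restart.

The hard instances have an exact tie between two ratios. By Proposition 1, this is necessary when the delay has full support. The effect is nevertheless visible near a tie. Any finite set of strict decisions survives a small perturbation, since $W_j(t)$ is continuous in the distribution. Ties satisfy nontrivial polynomial equations, so arbitrarily small perturbations remove them. Hence, for fixed $D$, the settling budget is unbounded even among instances with a unique best ratio.

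These results concern exact optimality. By Proposition 1, less than one completed task is at stake beyond the constant policy's guarantee, so regret rates are unaffected.

## 7 Conclusion and Future work

The ratio rule gives the value of an F2A game to within one reward, yet the optimal decisions can carry out an arbitrary computation. Our value of $D$ is very large, and the smallest $D$ for which settling is undecidable is unknown. It also remains open whether settling is decidable when the best pair is unique but its consumption is periodic.

## A Proofs of Proposition 1 and Lemma 2

We use the renewal theorem (Feller, 1968, Chapter XIII) in the following form. Let $c$ be a bounded positive integer random variable whose support has greatest common divisor 1. If $u(t)=0$ for $t<0$, and $u(t)=\mathsf Eu(t-c)+\psi(t)$ for $t\ge0$ with $\sum_t|\psi(t)|<\infty$, then $u(t)$ converges.

**Proof of Proposition 1.** In (1) we may restrict to waiting times $j\le t$. Induction then gives
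$$W(t)\le\max_{a'}\{\mathsf Er_{a'}+g(t-\mathsf Ec_{a'})\}\le gt.$$
For the lower bound, play $a$ until the total consumption first exceeds $T$. This is a bounded stopping time. By Wald's identity, the expected total reward is $g$ times the expected total consumption, hence at least $gT$. Only the last reward is forfeited, which proves part 1.

For part 2, let $u(t)=W(t)-gt\in[-1,0]$ for $t\ge0$. For $t\ge D$,
$$\sigma_{a'}(t)=(g-g_{a'})\,\mathsf Ec_{a'}+u(t)-\mathsf Eu(t-c_{a'}).$$
For $a'=a$ the sum over $t$ telescopes, so the nonnegative sequence $\sigma_a$ is summable. By the renewal theorem $u$ converges, and the display gives the stated limits. ∎

**Proof of Lemma 2.** For $t\ge D$ we have $\sigma_a(t)=W(t)-\mathsf Er_a-\mathsf EW(t-c_a)$. Take $c_a$ and $c_{a'}$ independent. For $t\ge2D$,
$$\sigma_{a'}(t)-\mathsf E\sigma_{a'}(t-c_a)=\mathsf E\big[W(t)-W(t-c_a)-W(t-c_{a'})+W(t-c_a-c_{a'})\big].$$
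The right side is symmetric in $a$ and $a'$. Therefore
$$\sigma_{a'}(t)-\sigma_a(t)=\mathsf E\sigma_{a'}(t-c_a)-\mathsf E\sigma_a(t-c_{a'}).$$
If $\sigma_a$ vanishes at $t-D,\dots,t-1$, this is nonnegative for every $a'$, so $a$ is optimal at $t$. The claim follows by induction. ∎

## B Proof of Lemma 3

### B.1 One step as a circuit

Suppose the machine has $p$ stacks. We store its configuration in *registers*. Each state other than the start state has a register holding its indicator. The indicator of the start state is 1 minus their sum. A stack $\omega_1\omega_2\dots$, read from the top, is stored as
$$z=\sum_i(2\omega_i+1)4^{-i}.$$
All registers lie in $[0,1]$ and are initially zero. Popping a known symbol and pushing a given word are rational affine maps of $z$.

A *gate* is the positive part of a rational affine function of the registers and earlier gates. A *case* is a non-halting state together with a reading of each stack. We use these gates.

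- For each stack, take $(4z-i)^+$ for $i=0,1,2,3$. Then $(4z)^+-(4z-1)^+$ indicates a nonempty stack, and $(4z-2)^+-(4z-3)^+$ indicates top symbol 1. So every reading has an indicator that is affine in the gates.
- For each case, take $\chi=(\text{sum of its }p+1\text{ indicators}-p)^+$. This indicates the case.
- For each case and stack, take $(f(z)-\lambda(1-\chi))^+$, where $f$ is the affine map that the case applies to the stack and $\lambda=\max_{[0,1]}|f|$. This is the new stack code if the case applies, and zero otherwise.
- Take an *output gate* with affine function $2o-1$, where $o$ is the current output bit.

The next value of each register is a sum of gates. The number of gates depends only on the numbers of states and stacks. Their values have a computable bound when the registers lie in $[0,1]$.

### B.2 A network that starts and stops

Let $H$ be the register of the halting state. Add three *clocks* $C_1,C_2,C_3$ and two control nodes $G,N$. Order the nodes as
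$$C_1,\ C_2,\ C_3,\ G,\ \text{the gates},\ \text{the registers other than }H,\ N,\ H.$$
A *sweep* updates them in this order. Each node is replaced by the positive part of a linear form in the latest values of the other nodes:

| Node | Form |
|---|---|
| $C_1,\ C_2,\ C_3$ | $N,\ C_1,\ C_2$, respectively |
| $G$ | $C_1-2N$ |
| a gate, or a register other than $H$ | $\ell-\Lambda(G+H)$ |
| $N$ | $C_1-2H$ |
| $H$ | $\ell-\Lambda G$ |

Here $\ell$ is the node's affine function from B.1, with its constant term multiplied by $C_1$. We set $\Lambda=2+2\max\|\ell\|_1$, where $\|\ell\|_1$ is the sum of the absolute coefficients. No node reads itself.

All nodes start at zero, and sweep 0 begins by setting $C_1=1$. We allow an arbitrary error in $[-\frac18,\frac18]$ to be added to the form in each remaining update of sweep 0, and in the update of $C_1$ in sweep 1. All other updates are exact.

**Lemma 7.** *There is a computable $B\ge1$ that bounds all node values, whatever the errors. Moreover:*

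1. *If the machine halts after $h$ steps, the clocks are at least $3/4$ in sweeps $0,\dots,h+1$. All other nodes are zero in sweep $h+1$, and all nodes are zero in later sweeps.*
2. *Otherwise the clocks are at least $3/4$ in every sweep, and the form of the output gate in sweep $n+1$ has the sign of $2o_n-1$.*

**Proof.** In sweep 0, $C_2,G\in[\frac78,\frac98]$ and $C_3\in[\frac34,\frac54]$. Proceeding in order, each gate and register has form at most $\|\ell\|_1-\frac78\Lambda+\frac18<0$, error included. So they all remain exactly zero, and $N\in[\frac78,\frac98]$.

In sweep 1, $C_1$ takes a value $\kappa\in[\frac34,\frac54]$. No further errors occur, and $G=(\kappa-2N)^+=0$. The forms are homogeneous. Hence, up to and including the halting step, sweep $n\ge1$ leaves $C_1=C_2=C_3=N=\kappa$ and $G=0$, with the registers equal to $\kappa$ times the configuration after $n$ steps. This proves part 2.

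If the machine halts at step $h$, sweep $h$ ends with $N=H=\kappa$, because $N$ is updated before $H$. In sweep $h+1$ the clocks equal $\kappa$ and $G=0$. The term $-\Lambda H$ sets the gates and the other registers to zero, and then $N=H=0$. Sweep $h+2$ sets the clocks to zero as well.

For $B$, take twice the larger of 1 and the bound on the gates from B.1. ∎

### B.3 Packing the network into one recurrence

Number the nodes $1,\dots,m$ in order, and put
$$\phi_k=5(4^{k-1}-1),\qquad P=5\cdot4^m.$$
The clocks have $\phi_1,\phi_2,\phi_3=0,15,75$. Any sum of three $\phi$'s is less than $P$. By uniqueness of base-4 expansions,

> $(*)$ the residue modulo $P$ of a sum of three $\phi$'s determines the multiset of their indices, and likewise for a sum of two.

Call a lag $i\in[1,P-1]$ *live* if $i\equiv\phi_k-\phi_l\pmod P$ for some $k\ne l$. By $(*)$, the pair $(k,l)$ is unique. For a live lag, let $w_i$ be the coefficient of node $l$ in the form of node $k$.

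Live lags are multiples of 5. Those below 75 are 15 and 60. Those above $P-75$ are $P-15$ and $P-60$, and these two have weight zero, because $C_1$ does not read $C_2$ and $C_2$ does not read $C_3$.

Set
$$A=1+\sum_{i\text{ live}}|w_i|,\qquad M=2AB+2,\qquad \eta=\frac1{8PM},$$
and let $w_i=-M$ for all other $i\in[5,P-1]$. Then (3) holds, since no two consecutive lags are live.

Call $nP+\phi_k$, for $n\ge0$, a *node time*. Call $t\le4$ with $t\ne0$ a *noise time*. All remaining times are *idle*. By (4), noise times at lags of at least 4 contribute at most $PM\eta=\frac18$ to $y_t$ in absolute value. They contribute nothing when $t\ge P+4$.

We prove by induction on $t$ that $x_t=0$ at idle times, and that $x_{nP+\phi_k}$ is the value of node $k$ in sweep $n$, for some errors allowed in B.2. This holds at $t=0$.

**Node times.** Let $t\ge15$ be a time of node $k$. The window $[t-P+1,t-1]$ contains exactly one time congruent to $\phi_l$ for each $l\ne k$, at the live lag of $(k,l)$. If that time is nonnegative, it holds the latest value of node $l$. Otherwise it is a noise time, and node $l$ still has its initial value zero.

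Idle times, including $t-3$, contribute nothing. Thus $y_t$ is the form of node $k$ plus an error of absolute value at most $\frac18$. The error vanishes at node times after $P$, as required.

**Idle times.** We must show that $y_t\le0$.

First suppose that the machine halts after $h$ steps and $t>(h+2)P$. By Lemma 7, the only possible nonzero entries in the window are $C_2$ and $C_3$ of sweep $h+1$. Their lags exceed $P-75$, where all weights are nonpositive. So $y_t\le0$.

In every other case, we claim that some clock value of at least $\frac34$ lies at a non-live lag in $[5,P-1]$. This suffices. Lag 3 contributes at most zero, and node times at live lags or at lag 4 contribute at most $AB$, so
$$y_t\le AB+\tfrac18-\tfrac34M<0.$$

If $t<75$, use the clock at time 0, unless $t=60$, in which case use the clock at time 15.

If $t>75$, the window contains the latest values of all three clocks, each at least $\frac34$. If $5\nmid t$, none of their lags is live and at most one is below 5. If $5\mid t$, all three lags are at least 5, and it remains to show that they are not all live.

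Suppose they were. Then
$$t\equiv\phi_c+\phi_{k_c}-\phi_{l_c}\pmod P,\qquad k_c\ne l_c,\qquad c=1,2,3.$$
Since $t$ is idle, $l_c\ne c$. For $c=2,3$, property $(*)$ gives the multiset equality
$$\{1,k_1,l_c\}=\{c,k_c,l_1\}.$$
As $l_1\notin\{1,k_1\}$, we must have $l_1=l_c$, and then $k_1=c$. This cannot hold for both $c=2$ and $c=3$. The claim and the induction are complete.

Boundedness and part 1 of Lemma 3 now follow from Lemma 7. If the machine does not halt, $y_t>0$ at all positive clock times and $y_t<0$ at all idle times. Taking $t_0=P+\phi_k$, where $k$ is the output gate, gives part 2. ∎

## C Proof of Theorem 4

Take the quantities supplied by Lemma 3. We choose three parameters in order: $\beta$, then $R$, then $\varepsilon$.

### C.1 The distribution

Let $\beta=2PM/\eta$. Define
$$b_0=1,\qquad b_1=b_2=0,\qquad b_3=\beta,\qquad b_i=-w_i\quad(5\le i<P),$$
with $b_i=0$ outside $[0,P-1]$, and
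$$b_4=\frac{\beta^2\varepsilon^2}{1-\beta\varepsilon^3}-\sum_{i=5}^{P-1}b_i\varepsilon^{i-4}.$$
Then $b_4=O(\varepsilon)$ as $\varepsilon\to0$, and
$$\sum_ib_i\varepsilon^i=\frac1{1-\beta\varepsilon^3}. \tag{5}$$

Put
$$s_i=b_i+R(b_{i-1}+b_{i-2}),\qquad S(i)=s_i\varepsilon^i.$$
Thus $s_0=1$, $s_1=s_2=R$, $s_3=\beta$, and $s_i=0$ for $i\ge D=P+2$. Equivalently,
$$\sum_iS(i)z^i=(1+R\varepsilon z+R\varepsilon^2z^2)\sum_ib_i\varepsilon^iz^i. \tag{6}$$

At $\varepsilon=0$, condition (3) gives $b_{i-1}+b_{i-2}>0$ for $4\le i<D$. Each such $s_i$ is therefore an affine function of $R$ with positive slope. Fix a positive integer $R$ so large that, at $\varepsilon=0$,
$$s_i>0\quad(0\le i<D),\qquad Rs_j>s_{j+1}\quad(1\le j<D,\ j\ne3). \tag{7}$$
For all small $\varepsilon>0$ we then have
$$1=S(0)>S(1)>\dots>S(D)=0. \tag{8}$$
The instance is defined by $\Pr(\tau>i)=S(i)$.

### C.2 The ratios

We have $\mathsf Ec_j=\sum_{i<j}S(i)$ and $\mathsf Er_j=1-S(j)$. By (5) and (6), waiting times 3 and $D$ both have ratio
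$$g=\frac{1-\beta\varepsilon^3}{1+R\varepsilon+R\varepsilon^2}=1-R\varepsilon+O(\varepsilon^2).$$
Define
$$\delta_j=g\,\mathsf Ec_j-\mathsf Er_j=\sum_{i<j}\big(S(i+1)-(1-g)S(i)\big),$$
so that $\delta_3=\delta_D=0$. For $j\in[D]\setminus\{3,D\}$, let $j'$ be the next element of $\{3,D\}$ above $j$. Then
$$\delta_j=\sum_{i=j}^{j'-1}\big((1-g)S(i)-S(i+1)\big)=\varepsilon^{j+1}\big(Rs_j-s_{j+1}+O(\varepsilon)\big).$$

Let $\Gamma=\beta B+2R$. By (7), every sufficiently small $\varepsilon>0$ satisfies (8) and
$$\Gamma\varepsilon\le1,\qquad |b_4|\le\frac\eta2,\qquad \delta_j>(\Gamma\varepsilon)^{j+2}\sum_is_i\quad\big(j\in[D]\setminus\{3,D\}\big). \tag{9}$$
These are finitely many rational inequalities, so we can find a suitable $\varepsilon$ by repeatedly halving $1/\Gamma$. In particular, $g$ is the best ratio and $\varepsilon\le1/\beta$.

### C.3 The game with two waiting times

Let $F(t)$ be the optimal reward when only waiting times 3 and $D$ are allowed. Extend it by $F(t)=-1$ for $t<0$. With this convention, the value of choosing $D$ is $1+\mathsf EF(t-\tau)$ for every $t\ge0$, since an overrun contributes $1-1=0$.

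Let $e_t=F(t)-F(t-1)-g$. For $j\in[D]$ and $t\in\mathbb Z$, define
$$\rho_j(t)=F(t)-\mathsf Er_j-\mathsf EF(t-c_j)=\delta_j+\sum_{i<j}S(i)e_{t-i}. \tag{10}$$
The second equality follows by writing $F(t)-F(t-c_j)$ as a sum of increments.

If $j\le t$, or if $j=D$ and $t\ge0$, then $\rho_j(t)$ is the slack of $j$ relative to $F$. For $t\le2$ the two allowed choices are equivalent. Hence
$$\rho_D(t)=0\quad(0\le t\le2),\qquad \min\{\rho_3(t),\rho_D(t)\}=0\quad(t\ge3). \tag{11}$$

Write $v_t=\rho_3(t)$. By (10) and the factorization (6),
$$v_t=e_t+R\varepsilon e_{t-1}+R\varepsilon^2e_{t-2},\qquad \rho_D(t)=\sum_ib_i\varepsilon^iv_{t-i}. \tag{12}$$

For $t<0$, the definition gives $v_t=\beta\varepsilon^3-1$. For $0\le t\le2$ we have $F(t-c_3)=F(t-\tau)$, so $v_t=\rho_D(t)+S(3)=\beta\varepsilon^3$.

Now set
$$x_t=\frac{v_{t+2}}{\beta\varepsilon^{t+3}},\qquad w_3=-\beta,\qquad w_4=-b_4.$$
With $y_t$ as in (2), equation (12) gives
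$$\rho_3(t+2)=\beta\varepsilon^{t+3}x_t,\qquad \rho_D(t+2)=\beta\varepsilon^{t+3}(x_t-y_t). \tag{13}$$
Thus (11) yields $x_t=y_t^+$ for all $t\ge1$.

The initial values are $x_0=1$, $x_{-1}=\varepsilon$, $x_{-2}=\varepsilon^2$, and $|x_t|\le1/\beta$ for $t\le-3$. In particular, $|x_t|\le1/\beta\le\eta$ for all $t<0$. For $1\le t\le4$ we have $x_{t-3}\ge0$ and $|x_{t-4}|\le1$, so
$$0\le x_t\le|w_4|+PM/\beta\le\eta.$$
Condition (4) holds, and Lemma 3 applies.

### C.4 The other waiting times do not help

Lemma 3 gives $|v_t|\le\beta B\varepsilon^{t+1}$. We claim that $|e_t|\le(\Gamma\varepsilon)^{t+1}$ for all $t$. For $t<0$ this holds because $e_t=-g$ and $\Gamma\varepsilon\le1$. For $t\ge0$, induction with (12) gives
$$|e_t|\le\varepsilon^{t+1}\big(\beta B+R\Gamma^t+R\Gamma^{t-1}\big)\le(\Gamma\varepsilon)^{t+1}.$$

Let $j\notin\{3,D\}$ and $j<t$. By (9) and (10),
$$\rho_j(t)\ge\delta_j-(\Gamma\varepsilon)^{t+1}\sum_is_i\ge\delta_j-(\Gamma\varepsilon)^{j+2}\sum_is_i>0.$$
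Waiting times $j\ge t$ are equivalent to $D$. So $F$ satisfies the full Bellman equation (1), and $F=W$ on nonnegative budgets. The strict inequality proves part 1.

By (13), waiting time 3 is optimal at budget $t+2$ exactly when $x_t=0$. When $t+2\ge D$, the unique optimal waiting time is $D$ if $y_t>0$ and 3 if $y_t<0$. Parts 2 and 3 now follow from Lemma 3. ∎

## D Proofs of Theorem 5 and Corollary 6

Both proofs use a *timer*, run in parallel with another computation on two extra stacks. In each step it moves one token from its source stack to its destination stack. On finding the source empty, it adds one token to the destination, swaps the roles of the stacks, and ends a *stage*. If it starts with $n_0$ tokens, stage $n$ lasts exactly $n_0+n$ steps.

**Proof of Theorem 5.** Given any instance, evaluate (1) exactly, and stop when some pair has been optimal at $D$ consecutive budgets that are all at least $D$. By Lemma 2, this procedure halts if and only if the instance settles. So settling reduces to halting.

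Conversely, fix a universal Turing machine, simulated with binary stacks. For an input word $\omega$, let $\mathcal M_\omega$ push $\omega$ in its first step and then run the simulation alongside a timer with $n_0=0$. It halts when the simulation halts, and it outputs 1 exactly at the ends of stages.

The numbers of states and stacks do not depend on $\omega$, so Theorem 4 produces unit instances with a common $D$. The instance for $\omega$ settles if and only if the universal machine halts on $\omega$. This proves the equivalence.

If $\mathcal M_\omega$ does not halt, its output has infinitely many ones separated by unbounded gaps. By Theorem 4, every optimal policy reproduces this sequence along an arithmetic progression of budgets. No such policy is eventually periodic, which proves part 1.

Finally, a computable bound on the settling budget would let us decide settling, by checking $D$ consecutive budgets beyond that bound and beyond $D$. This proves part 2. ∎

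**Proof of Corollary 6.** For a fixed rational instance, (1) can be evaluated in time polynomial in $T$. This gives membership in EXPTIME.

By padding, there is an EXPTIME-complete set $X$ of positive integers, written in binary, that a stack machine decides in $O(\sqrt n)$ steps on input $n$. Build a machine whose first step loads a timer with $n_0$ tokens. During stage $n$ it increments a binary counter to $n$, decides whether $n\in X$, clears its work stacks, and holds the answer as its output through the end of the stage. For a large enough constant $n_0$, this work fits into every stage.

The machine never halts, and $n\in X$ if and only if $o_{\nu(n)}=1$, where
$$\nu(n)=1+n_0n+\tfrac12n(n+1).$$
Apply Theorem 4 to this one machine. Then $n\in X$ if and only if waiting time $D$ is optimal at budget $t_0+2+P\nu(n)$. That budget is computable in time polynomial in $\log n$. ∎
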